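\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\hZ}{\hat{Z}}
\newcommand{\va}{\text{V@R}_\alpha}
\DeclareMathOperator{\sgn}{sgn}

\title{A short convergence proof for biased stochastic mirror descent\\
in CV@R penalized portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Costa, Gadat and Huang on the almost
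sure convergence of stochastic mirror descent for a CV@R penalized portfolio
whose returns are simulated approximately. We measure the simulation error on
the criterion instead of its gradient, so that convergence follows from a
nonnegative supermartingale. The argument removes the additional hypothesis
under which the non-averaged iterates were shown to converge, and gives a
finite-time bound that is linear in the Wasserstein error.
\end{abstract}

\section{Introduction}

How accurately must a market be simulated for a stochastic algorithm to find
its optimal portfolio? The question arises when returns follow a stochastic
differential equation that has to be discretized. It looks delicate when the
criterion involves the conditional value at risk (CV@R). In the variational
formula of Rockafellar and Uryasev \cite{RU}, the gradient contains an
indicator function, which an arbitrarily small simulation error can switch.

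Costa, Gadat and Huang \cite{CGH} answer this question for stochastic mirror
descent (SMD) on the simplex. Their main theorem \cite[Theorem 2]{CGH} gives
the almost sure convergence of the averaged iterates and, under a stronger
condition on the bias, of the iterates themselves. Their proof bounds the bias
of the gradient through the Kolmogorov distance and applies the
Robbins--Siegmund theorem. For the iterates, it then studies the mirror
differential equation with a Fenchel coupling and invokes the theory of
asymptotic pseudo-trajectories. We know of no other proof of this theorem.

Direct arguments exist in neighbouring settings. For unbiased SMD, see Nedi\'c
and Lee \cite{NL} and especially Zhou et al.\ \cite[Theorem 4.1]{Zhou}, who work
on a compact set and already replace the differential equation by a
quasi-Fej\'er argument. Arnaiz Iglesias, Cetingoz and Frikha \cite{ACF} treat
risk budgeting with exact samples and a unique minimizer. Ram, Nedi\'c and
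Veeravalli \cite{RNV} allow a bias in the Euclidean case, assuming a bound on
the bias of the subgradients.

Our starting point is that the bias of the gradient does not have to be
estimated in order to prove convergence. The algorithm uses an unbiased
subgradient of the criterion of the \emph{simulated} market. The loss, unlike
its gradient, is Lipschitz in the returns, so this criterion is uniformly close
to the true one. This leads to two results.
\begin{itemize}
\item We prove the three assertions of \cite[Theorem 2]{CGH}, the third without
its additional hypothesis. The only results used without proof are Pinsker's
inequality and the convergence of nonnegative supermartingales. The Kolmogorov
distance, the Robbins--Siegmund theorem, Fenchel duality and the differential
equation are no longer needed.
\item The same descent inequality gives a finite-time bound in which the
Wasserstein error appears to the first power instead of through its square root.
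\end{itemize}

The general principles behind the proof are not ours. Following subgradients of
approximating functions, and concluding by stochastic quasi-Fej\'er
monotonicity, belong to Ermoliev's quasigradient method \cite{Erm}. Duchi et
al.\ \cite{Duchi} analyse mirror descent whose samples have nearly the right law
in total variation or Hellinger distance. Our one-step identity is the usual
computation for exponential weights \cite{CBL}, and our cluster point argument
is that of \cite{Zhou,CP}, with a finite affine basis in place of the countable
dense set of \cite{CP}. What we add is the observation that these principles
apply here with the Wasserstein error alone, and a homogeneity argument that
recovers the assertion on gradients afterwards.

Section \ref{sec:smd} states the results and explains how one hypothesis of
\cite{CGH} has to be read. Section \ref{sec:disc} draws the consequences for
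discretized portfolios. The whole proof of the main theorem is Appendix
\ref{app:as}. Appendix \ref{app:ex}, on which nothing else depends, shows by an
example that our reading of the hypothesis is needed. All references to
\cite{CGH} are to the arXiv version of February 2024.

\section{CV@R penalized optimization from approximate samples}\label{sec:smd}

\subsection{Financial model and penalized criterion}

Throughout, $\|\cdot\|$ is the maximum norm. Our hypotheses therefore follow
from their Euclidean counterparts. Let $Z$ be the vector of returns of $m$
assets, with $\E\|Z\|^2<\infty$, and let
$\Delta_m=\{u\in\R_+^m:\sum_iu_i=1\}$ be the set of allocations. Fix
$\alpha\in(0,1)$ and $\lambda>0$, and put
\[
\kappa=\frac{\lambda}{1-\alpha},\qquad L=1+\kappa,\qquad
K=\frac{L^2}{2}\big(1+\E\|Z\|^2\big).
\]
For $x=(u,\theta)\in\cX:=\Delta_m\times\R$ and $z\in\R^m$, define
\begin{align*}
F(x,z)&=-\langle z,u\rangle+\lambda\theta+\kappa\,(\langle z,u\rangle-\theta)^+,\\
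G(x,z)&=\Big(\big(\kappa\un_{\langle z,u\rangle\ge\theta}-1\big)z,\
\lambda-\kappa\un_{\langle z,u\rangle\ge\theta}\Big)\in\R^m\times\R .
\end{align*}
The penalized criterion, denoted by $p_\lambda$ in \cite{CGH}, is the continuous
convex function $p(x)=\E F(x,Z)$. We write $\nabla p(x)=\E G(x,Z)$. This is the
gradient of $p$ when $Z$ has a density, and a subgradient in all cases. Since
\[
p(u,\theta)\ge\min(\lambda,\kappa-\lambda)\,|\theta|-L\,\E\|Z\|,
\]
the set $\cX^\star$ of minimizers of $p$ is nonempty. It need not be a singleton.

As in \cite[Section 2.1]{CGH}, the level $\alpha$ is taken so that the value at
risk is negative:
\begin{equation}\label{eq:var}
\va(u):=\sup\{q:\PP(\langle Z,u\rangle\le q)\le\alpha\}<0,\qquad u\in\Delta_m .
\end{equation}
The left derivative of $p$ in $\theta$ is
$\kappa\big(\PP(\langle Z,u\rangle<\theta)-\alpha\big)$, and it is nonpositive
at a minimizer. Hence every $(u,\theta)\in\cX^\star$ satisfies
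$\theta\le\va(u)<0$.

\subsection{Stochastic mirror descent with biased samples}

Let $(\hZ^k)_{k\ge1}$ be independent integrable random vectors, with natural
filtration $(\cF_k)_{k\ge0}$, and let $(\eta_k)_{k\ge0}$ be positive step sizes.
Start from a point $X_0=(U_0,\theta_0)\in\cX$ whose weights $U_{0,i}$ are all
positive. The biased SMD of \cite{CGH} is the sequence $X_k=(U_k,\theta_k)$
defined by
\begin{equation}\label{eq:algo}
U_{k+1,i}=\frac{U_{k,i}\,e^{-\eta_{k+1}g_i}}{\sum_jU_{k,j}\,e^{-\eta_{k+1}g_j}},
\qquad \theta_{k+1}=\theta_k-\eta_{k+1}g',
\qquad\text{where }(g,g')=G(X_k,\hZ^{k+1}).
\end{equation}
Let $w_k$ be the Wasserstein distance between the laws of $\hZ^k$ and $Z$, that
is, the infimum of $\E\|\hZ^k-Z\|$ over their couplings.

\begin{assumption}[Simulation error]\label{hyp}
For all $k\ge1$ we have $w_k\le\delta_k$ and
\begin{equation}\label{eq:vector}
\big\|\E[Z\un_{\langle Z,u\rangle\ge\theta}]
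-\E[\hZ^k\un_{\langle\hZ^k,u\rangle\ge\theta}]\big\|\le\upsilon_k,
\qquad (u,\theta)\in\cX .
\end{equation}
\end{assumption}

This is Assumption 1 of \cite{CGH} in the form in which it is used there
(Appendix B.1, Step 2). It is printed, in equation (8) of that paper, with a
scalar inside the norm:
\begin{equation}\label{eq:scalar}
\big|\E[\langle Z,u\rangle\un_{\langle Z,u\rangle\ge\theta}]
-\E[\langle\hZ^k,u\rangle\un_{\langle\hZ^k,u\rangle\ge\theta}]\big|\le\upsilon_k,
\qquad (u,\theta)\in\cX .
\end{equation}
Condition \eqref{eq:vector} implies \eqref{eq:scalar}. The next two statements
settle both readings.

\begin{theorem}[Almost sure convergence]\label{th:as}
Suppose that $\sum_k\eta_k=\infty$, that $\sum_k\eta_k^2<\infty$, and that
Assumption \ref{hyp} holds with
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\eta_k\big(\sqrt{\delta_k}+\upsilon_k\big)<\infty .
\end{equation}
Then the following hold almost surely.
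\begin{itemize}
\item[i)] For every $x^\star\in\cX^\star$,
\[
\sum_{k\ge0}\eta_{k+1}\big(p(X_k)-\min p\big)\le
\sum_{k\ge0}\eta_{k+1}\langle\nabla p(X_k),X_k-x^\star\rangle<\infty .
\]
\item[ii)] The averages
$\bar X_k=\big(\sum_{i=0}^k\eta_i\big)^{-1}\sum_{i=0}^k\eta_iX_i$ converge, and
$p(\bar X_k)\to\min p$.
\item[iii)] The sequence $(X_k)$ converges to a point of $\cX^\star$, and
$p(X_k)\to\min p$.
\end{itemize}
Moreover, for all the conclusions except the finiteness of the second series in
i), Assumption \ref{hyp}, \eqref{eq:var} and \eqref{eq:sum} may be replaced by
the single condition
\begin{equation}\label{eq:weak}
\sum_{k\ge1}\eta_kw_k<\infty ,
\end{equation}
which already follows from $w_k\le\delta_k$, \eqref{eq:scalar} and
\eqref{eq:sum}.
\end{theorem}

In \cite{CGH}, assertion iii) also requires
$\sum_k(\sqrt{\delta_k}+\upsilon_k)<\infty$. Note too that we assume no density
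for $Z$ and no second moment for $\hZ^k$. The one conclusion that we do not
derive from the scalar condition is false under it.

\begin{proposition}\label{prop:ex}
If \eqref{eq:vector} is replaced by \eqref{eq:scalar} in the hypotheses of
Theorem \ref{th:as}, the second series in i) can diverge with positive
probability, even when $Z$ has a density.
\end{proposition}

We turn to a finite number of iterations.

\begin{theorem}[Finite-time bound]\label{th:finite}
Let $\tilde X_n=\big(\sum_{k=1}^n\eta_k\big)^{-1}\sum_{k=1}^n\eta_kX_{k-1}$. For
any positive step sizes, any $n\ge1$ and any
$(u^\star,\theta^\star)\in\cX^\star$,
\[
\E\,p(\tilde X_n)-\min p\le
\frac{D_0+\sum_{k=1}^n\big(K\eta_k^2+4L\eta_kw_k\big)}{\sum_{k=1}^n\eta_k},
\qquad
D_0=\sum_iu_i^\star\log\frac{u_i^\star}{U_{0,i}}+\frac{(\theta^\star-\theta_0)^2}{2}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $U_0$ be uniform and let $R>0$ satisfy
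$R^2\ge\log m+(\theta^\star-\theta_0)^2/2$. If $\eta_k=R/\sqrt{Kn}$ and
$w_k\le\delta$ for $1\le k\le n$, then
\[
\E\,p(\tilde X_n)-\min p\le2R\sqrt{K/n}+4L\delta .
\]
\end{corollary}

The corresponding bounds in \cite[Theorem 3 and Corollary 2.1]{CGH} involve
$\sqrt{\delta_k}$ and $\upsilon_k$, and require a separate recursion for the
expected Bregman divergences.

\section{Tuning the algorithm for a discretized portfolio}\label{sec:disc}

Suppose that $\hZ^k$ is produced by a scheme with mesh $h_k$ and that
$w_k\le C\sqrt{h_k}$. This is the estimate given in
\cite[Proposition 3.1]{CGH} for a Cox--Ingersoll--Ross rate combined with
geometric Brownian motions. The estimate of $\upsilon_k$ in
\cite[Proposition 3.2]{CGH}, whose constant is exponential in $m^2$, is not
needed below.

\paragraph{Fixed horizon.}
By Corollary \ref{cor}, a mesh of order $n^{-1}$ gives an error
$O(n^{-1/2})$ after $n$ iterations. The tuning of \cite{CGH} asks for a mesh
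close to $n^{-3}$. The total number of discretization steps thus falls from
about $n^4$ to $n^2$.

\paragraph{Decreasing step sizes.}
Take $\eta_k=k^{-a}$ and $h_k=k^{-b}$ for $k\ge1$, with $a\in(1/2,1]$. By
\eqref{eq:weak}, the iterates converge almost surely as soon as $a+b/2>1$. The
conditions of \cite{CGH} amount to $a+b/6>1$ for the averages and $b>6$ for the
iterates.

\appendix

\section{Proofs of the results on the SMD}

\subsection{Almost sure convergence}\label{app:as}

For $x=(u,\theta)\in\cX$ put, with $0\log0=0$,
\[
D_k(x)=\sum_{i=1}^mu_i\log\frac{u_i}{U_{k,i}}+\frac{(\theta-\theta_k)^2}{2}.
\]
Pinsker's inequality says that the sum is at least
$\frac12\big(\sum_i|u_i-U_{k,i}|\big)^2$. Hence
\begin{equation}\label{eq:pinsker}
D_k(x)\ge\tfrac12\|x-X_k\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:as}]
Steps 1 and 2 need no hypothesis on the step sizes or the errors. Step 3 uses
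only the step-size conditions and \eqref{eq:weak}, which is checked in Step 5.

\medskip
\noindent\underline{\emph{Step 1: The simulated criterion.}}
Let $\hat p_k(x)=\E F(x,\hZ^k)$ and $\hat G_k(x)=\E G(x,\hZ^k)$. The function
$F(x,\cdot)$ is $L$-Lipschitz for every $x\in\cX$, so
\begin{equation}\label{eq:close}
|\hat p_k-p|\le Lw_k\quad\text{on }\cX .
\end{equation}
Since $tI\le t^+$ for $I\in\{0,1\}$, with equality when $I=\un_{t\ge0}$, we
have for all $x,y\in\cX$
\begin{equation}\label{eq:euler}
\langle G(y,z),x\rangle\le F(x,z),\qquad\langle G(y,z),y\rangle=F(y,z).
\end{equation}
Thus $\langle\hat G_k(y),y-x\rangle\ge\hat p_k(y)-\hat p_k(x)$, and
\eqref{eq:close} gives
\begin{equation}\label{eq:gamma}
\Gamma_k(x):=\langle\hat G_{k+1}(X_k),X_k-x\rangle+2Lw_{k+1}\ \ge\ p(X_k)-p(x).
\end{equation}

\noindent\underline{\emph{Step 2: Descent inequality.}}
Write $\eta=\eta_{k+1}$. Substituting \eqref{eq:algo} into $D_{k+1}(x)$ gives
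the identity
\[
D_{k+1}(x)=D_k(x)-\eta\langle G(X_k,\hZ^{k+1}),X_k-x\rangle
+H(\eta g)+\tfrac12(\eta g')^2,
\]
where $H(a)=\langle U_k,a\rangle+\log\sum_iU_{k,i}e^{-a_i}$. The function $H$
is $2$-Lipschitz. Also $H(a)\le\|a\|^2/2$, because $t\mapsto H(ta)$ vanishes at
$0$ with its derivative, and its second derivative is the variance of the
coordinates of $a$ under a probability vector. Now $g=\gamma\hZ^{k+1}$ with
$|\gamma|\le L$, and $|g'|\le L$. Comparing $H(\eta g)$ with $H(\eta\gamma z)$,
we obtain for every $z\in\R^m$
\[
H(\eta g)+\tfrac12(\eta g')^2\le
\tfrac12L^2\eta^2\big(1+\|z\|^2\big)+2L\eta\,\|\hZ^{k+1}-z\| .
\]
With $X_k$ held fixed, integrate this inequality against a coupling of
$\hZ^{k+1}$ and $Z$, and take the infimum over couplings. The conditional mean
of the left side is then at most $K\eta^2+2L\eta w_{k+1}$. Therefore
\begin{equation}\label{eq:descent}
\E[D_{k+1}(x)\mid\cF_k]\le D_k(x)-\eta_{k+1}\Gamma_k(x)+r_{k+1},
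\qquad r_k:=K\eta_k^2+4L\eta_kw_k .
\end{equation}

\noindent\underline{\emph{Step 3: Convergence of the iterates.}}
The deterministic sequence $(r_k)$ is summable. For $x\in\cX^\star$ we have
$\Gamma_k(x)\ge0$ by \eqref{eq:gamma}, so
\[
D_k(x)+\sum_{i<k}\eta_{i+1}\Gamma_i(x)+\sum_{i>k}r_i
\]
is a nonnegative supermartingale. It has a finite limit almost surely. Its
middle term is then nondecreasing and bounded, so almost surely
\begin{equation}\label{eq:limits}
D_k(x)\quad\text{and}\quad\sum_{i<k}\eta_{i+1}\Gamma_i(x)
\quad\text{have finite limits.}
\end{equation}
Both $D_k(x)-D_0(x)$ and $\Gamma_k(x)$ are affine in $x$. Choose finitely many
points of $\cX^\star$ whose affine hull contains $\cX^\star$. On the almost sure
event where \eqref{eq:limits} holds at these points, it holds at every point of
$\cX^\star$. We fix an outcome in this event.

By \eqref{eq:gamma} and \eqref{eq:limits}, the first series in i) is finite.
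Since $\sum_k\eta_k=\infty$, it follows that $\liminf_kp(X_k)=\min p$. By
\eqref{eq:pinsker} and \eqref{eq:limits}, the sequence $(X_k)$ is bounded, so a
subsequence converges to some $X_\infty=(U_\infty,\theta_\infty)\in\cX^\star$.
Along this subsequence $D_k(X_\infty)\to0$, because only the indices with
$U_{\infty,i}>0$ contribute to the sum defining it. By \eqref{eq:limits} the
whole sequence $D_k(X_\infty)$ tends to $0$, and \eqref{eq:pinsker} gives
$X_k\to X_\infty$. As $\sum_k\eta_k=\infty$, also $\bar X_k\to X_\infty$. The
continuity of $p$ completes the proof of ii) and iii).

\medskip
\noindent\underline{\emph{Step 4: The series of gradients.}}
The inequality between the two series in i) holds term by term, by
\eqref{eq:euler}. Let $(b_k,b_k')=\nabla p(X_k)-\hat G_{k+1}(X_k)\in\R^m\times\R$.
By \eqref{eq:vector},
\[
\|b_k\|\le w_{k+1}+\kappa\upsilon_{k+1}.
\]
The equality in \eqref{eq:euler} gives
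$\langle b_k,U_k\rangle+b_k'\theta_k=p(X_k)-\hat p_{k+1}(X_k)$, whence
\[
|b_k'\theta_k|\le Lw_{k+1}+\|b_k\| .
\]
Since $\theta_k\to\theta_\infty<0$, conditions \eqref{eq:sum} and
\eqref{eq:weak} give $\sum_k\eta_{k+1}\|(b_k,b_k')\|<\infty$. Finally
\[
0\le\langle\nabla p(X_k),X_k-x^\star\rangle
\le\Gamma_k(x^\star)+\langle(b_k,b_k'),X_k-x^\star\rangle .
\]
As $(X_k)$ is bounded, i) follows from \eqref{eq:limits}.

\medskip
\noindent\underline{\emph{Step 5: Verification of \eqref{eq:weak}.}}
If $(\delta_k)$ is bounded, \eqref{eq:weak} is immediate from \eqref{eq:sum}.
In general, apply \eqref{eq:scalar} at the vertices of $\Delta_m$, with
$\theta=0$ and with $\theta\to-\infty$. Since $|t|=2t^+-t$, this gives
$\E|\hZ^k_i|\le\E|Z_i|+3\upsilon_k$. Hence $w_k\le A+3m\upsilon_k$ with
$A=2\sum_i\E|Z_i|$, and
\[
w_k\le\min(\delta_k,A)+3m\upsilon_k\le\sqrt{A\delta_k}+3m\upsilon_k .
\]
So \eqref{eq:sum} implies \eqref{eq:weak}.
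\end{proof}

\begin{remark}
Convention \eqref{eq:var} serves only to ensure $\theta_\infty\ne0$ in Step 4.
It can be dropped if one has the bound
$|\PP(\langle Z,u\rangle\ge\theta)-\PP(\langle\hZ^k,u\rangle\ge\theta)|
\le C\sqrt{\delta_k}$ on which the proof in \cite{CGH} relies, since then
$|b_k'|\le\kappa C\sqrt{\delta_{k+1}}$.
\end{remark}

\subsection{Finite-time bound}

\begin{proof}[Proof of Theorem \ref{th:finite} and Corollary \ref{cor}]
Take $x^\star=(u^\star,\theta^\star)$, so that $D_0=D_0(x^\star)$. By
\eqref{eq:gamma} and \eqref{eq:descent},
\[
\eta_k\big(\E\,p(X_{k-1})-\min p\big)\le\E D_{k-1}(x^\star)-\E D_k(x^\star)+r_k .
\]
Sum over $1\le k\le n$, and use $D_n(x^\star)\ge0$ and the convexity of $p$.
This proves the theorem. For uniform $U_0$ we have $D_0\le R^2$, and
substituting $\eta_k=R/\sqrt{Kn}$ gives the corollary.
\end{proof}

\section{The scalar form of the assumption}\label{app:ex}

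\begin{proof}[Proof of Proposition \ref{prop:ex}]
Take $m=2$, $\alpha=1/2$ and $\lambda=1$. With $\sgn0=1$,
\[
F(x,z)=|\langle z,u\rangle-\theta|,\qquad
G(x,z)=\sgn(\langle z,u\rangle-\theta)\,(z,-1).
\]
Let $s$ be uniform on $(0,1)$, $\varepsilon$ uniform on $\{-1,1\}$ and $V$
standard Gaussian, all independent. For $0\le h<1$ put
\[
T=s^{-1/3}V,\qquad c_h=\varepsilon\big(\tfrac12+\max(s,h)\big),\qquad
Z^{(h)}=\big(-1+T(1-c_h),\,-1-T(1+c_h)\big).
\]
In the coordinates $v=u_1-u_2$ and $\zeta=\theta+1$, we have
$\langle Z^{(h)},u\rangle-\theta=T(v-c_h)-\zeta$. Let $Z=Z^{(0)}$ and let
$\hZ^k$ have the law of $Z^{(h_k)}$, with
\[
\eta_k=(k+N)^{-9/10},\qquad h_k=\eta_k^{1/6},\qquad v_0=\tfrac34,\qquad\zeta_0=0 .
\]
Here $N$ is large, and $C,\rho,\rho'$ below are positive constants independent
of $N$ and $k$.

\medskip
\noindent\underline{\emph{Step 1: The hypotheses hold.}}
We have $\E T^2=3$. The vector $Z$ has a density, since $(T,c_0)$ has one and
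$(T,c_0)\mapsto Z$ is a diffeomorphism on $\{T\ne0\}$. By symmetry
$\va\equiv-1$. The function $p=\E|T(v-c_0)-\zeta|$ is convex and even in
$(v,\zeta)$, so the point $x^\star$ with $v=\zeta=0$ is a minimizer.

Since $|c_h-c_0|\le h\un_{s<h}$ and $\E[s^{-1/3}\un_{s<h}]=\frac32h^{2/3}$, we
may take $\delta_k=2h_k^{5/3}$. To check \eqref{eq:scalar}, let
$Y=T(v-c_h)$ and write
\[
\langle Z^{(h)},u\rangle\un_{\langle Z^{(h)},u\rangle\ge\theta}
=Y\un_{Y\ge\zeta}-\un_{Y\ge\zeta}.
\]
Replacing $h$ by $0$ changes the mean of the last term by at most
$\PP(s<h)=h$. Given $(s,\varepsilon)$, the term $Y\un_{Y\ge\zeta}$ has mean
$\sigma\phi(\zeta/\sigma)$, where $\sigma=s^{-1/3}|v-c_h|$, $\phi$ is the
standard Gaussian density, and the value at $\sigma=0$ is $0$. This is
$1$-Lipschitz in $\sigma$, because $(1+t^2)\phi(t)\le1$. Its mean therefore
changes by at most $\frac32h^{5/3}$. So \eqref{eq:scalar} holds with
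$\upsilon_k=3h_k$. The step-size conditions hold, and so does \eqref{eq:sum},
since $\eta_kh_k^{5/6}=(k+N)^{-41/40}$.

\medskip
\noindent\underline{\emph{Step 2: The coordinate $\zeta_k$ stays small.}}
Write $\eta=\eta_{k+1}$, $h=h_{k+1}$ and $v_k=\tanh y_k$. With a fresh copy of
$(s,\varepsilon,V)$, the recursion \eqref{eq:algo} reads
\[
\zeta_{k+1}=\zeta_k+\eta\xi,\qquad y_{k+1}=y_k-\eta T\xi,\qquad
\xi=\sgn(Y-\zeta_k),\qquad Y=T(v_k-c_h).
\]
Given $\cF_k$, the variable $Y$ is symmetric, and $|Y|\le5|V|$ when $s>1/8$.
Hence, for $\zeta_k\ne0$,
\[
-\sgn(\zeta_k)\,\E[\xi\mid\cF_k]=\PP(|Y|<|\zeta_k|\mid\cF_k)\ge\rho\min(|\zeta_k|,1).
\]
Let $\Psi_k=\cosh\zeta_k-1$, which is at most
$\min(|\zeta_k|,1)\sinh|\zeta_k|$. For large $N$, the addition formula for
$\cosh$ gives
\[
\E[\Psi_{k+1}\mid\cF_k]\le\Psi_k+(1+\Psi_k)\eta^2-\rho\eta\Psi_k
\le(1-\rho\eta/2)\Psi_k+\eta^2 .
\]
For large $N$ we also have
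$\eta_{k+1}-\eta_{k+2}\le\rho\eta_{k+1}^2/4$ for all $k$. By induction,
$\E\Psi_k\le4\eta_{k+1}/\rho$. As $\zeta_k^2\le2\Psi_k$, we get
$\E|\zeta_k|\le C\sqrt{\eta_{k+1}}$.

\medskip
\noindent\underline{\emph{Step 3: The coordinate $v_k$ stays above a barrier.}}
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/3]$ and to
$0$ on $[2/3,\infty)$. Put $f_k(y)=\chi\big((\tanh y-\frac12)/h_{k+1}\big)$.
Then $f_{k+1}\le f_k$, $|f_k'|\le C/h$ and $|f_k''|\le C/h^2$. Moreover
$f_0(y_0)=0$ for large $N$.

Suppose that $f_k'(y_k)\ne0$. Then $\frac12\le v_k\le\frac12+\frac{2h}3$, so
$v_k-c_h$ has sign $-\varepsilon$ and modulus at least $h/3$. Thus
$T\sgn Y=-\varepsilon|T|$ is centred. Furthermore $\xi\ne\sgn Y$ forces
$|Y|\le|\zeta_k|$, hence $|T|\le3|\zeta_k|/h$. Consequently
$|\E[T\xi\mid\cF_k]|\le6|\zeta_k|/h$. Whether or not $f_k'(y_k)$ vanishes,
Taylor's formula now gives
\[
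\E[f_{k+1}(y_{k+1})\mid\cF_k]\le f_k(y_k)+Ch^{-2}\big(\eta|\zeta_k|+\eta^2\big).
\]
Let $\tau$ be the first $k$ with $v_k\le\frac12+h_{k+1}/3$, so that
$f_\tau(y_\tau)=1$ when $\tau<\infty$. Summing up to $\tau\wedge n$ and using
Step 2, we find
\[
\PP(\tau\le n)\le C\sum_{k\ge1}\eta_k^{7/6}\le CN^{-1/20}.
\]
Fix $N$ so large that $\PP(\tau=\infty)\ge1/2$.

\medskip
\noindent\underline{\emph{Step 4: Divergence.}}
By \eqref{eq:euler}, $\langle\nabla p(x),x\rangle=p(x)\ge p(x^\star)$. Hence
\[
\langle\nabla p(x),x-x^\star\rangle\ge
\E\big[\,|Tc_0|+Tc_0\sgn\big(T(v-c_0)-\zeta\big)\big].
\]
The integrand is nonnegative. If $v>\frac12+h/3$, it is at least $|T|$ on the
event $\{\varepsilon=1,\ s<h/3,\ T\zeta\le0\}$, so its mean is at least
$\rho'h^{2/3}$. On $\{\tau=\infty\}$ the second series in i) is therefore at
least
\[
\rho'\sum_{k\ge1}\eta_kh_k^{2/3}=\rho'\sum_{k\ge1}\frac1{k+N}=\infty .\qedhere
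\]
\end{proof}

\end{document}
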